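# A direct proof of the existence and duality theorem for convex problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved in 1971 that, under a growth condition and a relative interior condition on endpoints, a dual pair of convex problems of Bolza has no duality gap and one of the two infima is attained. Under a further condition on affine hulls, the level sets of that problem are weakly compact. We give a short proof of this theorem with the original hypotheses. Perturbations are taken in a weighted $L^1$ space, so that singular functionals do not arise. One pair of elementary estimates then gives both the required compactness and the passage from weakly attainable to attainable endpoints.

**Introduction.** The main theorem of Rockafellar's paper [7] derives existence and duality for convex problems of Bolza from growth conditions and conditions on finite-dimensional sets of endpoints. The Lagrangian may take the value $+\infty$ and need only be measurable in time.

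The proof in [7] studies a value function on $R^n\oplus L^\infty$ and obtains the optimal arc from a supporting hyperplane. This creates three tasks. First, the domain of the value function must be shown to have nonempty interior relative to a closed affine hull of finite codimension. Second, the hyperplane must be shown to come from an arc, which uses the theory of integral functionals on $(L^\infty)^*$. Third, the infinite-dimensional interiority condition must be converted into the condition on endpoints. This is done through recession functionals, lineality arcs and an analysis of reachable sets.

None of these tasks arises in the proof below. We fix the endpoints of the dual arc and show by the direct method that the resulting value function is lower semicontinuous. Two observations make this sufficient. The growth condition can be expressed with a single summable weight $k$, so perturbations can be taken in $L^1(k\,dt)$, whose dual consists of derivatives of arcs. Also, the Gronwall estimate behind the direct method needs only a reference arc in the *closure* of the domain of the Lagrangian, and the same estimate shows that the endpoints of such an arc are limits of attainable ones. What remains is Fenchel's duality theorem in $R^{2n}$. No result of [6] or [7] is used, and the textbook facts that are needed are listed in §1.

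Several ingredients have earlier sources. The form of the perturbations and the calculation of the conjugate follow [6], with a different space. The truncation $\max\{L,0\}$ and the reduction to Fenchel's theorem both occur in [7], where the latter serves to refine the main theorem after it has been proved. Deducing compactness from growth conditions is the classical method of Tonelli and Nagumo; see Olech [3] and Rockafellar [8] for control problems. Absorbing countably many summable functions into one change of measure is a familiar device in probability theory.

The closest later work known to us is that of Pennanen and Perkkiö [4], which extends [9] and concerns arcs of bounded variation. They too prove closedness of a value function with an endpoint held fixed, and then use a finite-dimensional argument and biconjugation. They obtain closedness by solving an auxiliary nonlinear differential equation near a feasible arc of the other problem, and they invoke the theorem of [7] for their optimality conditions. We know of no proof of the full theorem other than the original one.

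## 1. Statement of the main theorem

Fix $0<T<\infty$. Integrals are over $[0,T]$ unless otherwise indicated, and relations involving $t$ are meant almost everywhere. Let $L_n^1$ and $L_n^\infty$ be the Lebesgue spaces of $R^n$-valued functions. Let $A$ be the Banach space of absolutely continuous arcs $x:[0,T]\to R^n$, with
$$\|x\|=|x(0)|+\int|\dot x|\,dt\ \ge\ \max_t|x(t)|.$$
The problem of Bolza is to minimize over $A$ the functional
$$\Phi_{l,L}(x)=l(x(0),x(T))+J_L(x),\qquad J_L(x)=\int L(t,x(t),\dot x(t))\,dt .$$
The following assumptions of [7] are in force throughout.

(A) *The functions $l$ and $L(t,\cdot,\cdot)$ from $R^n\times R^n$ to $(-\infty,+\infty]$ are proper, convex and lower semicontinuous.*

(B) *$L$ is measurable for the product of the Lebesgue $\sigma$-field of $[0,T]$ and the Borel $\sigma$-field of $R^n\times R^n$.*

(C) *For some $w_0\in L_n^\infty$, $s_0\in L_n^1$ and summable $\alpha$, one has $L(t,x,v)\ge\langle x,s_0(t)\rangle+\langle v,w_0(t)\rangle-\alpha(t)$ for all $x,v$.*

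(D) *For some $u\in L_n^\infty$, $v\in L_n^1$ and summable $\beta$, one has $L(t,u(t),v(t))\le\beta(t)$.*

The dual problem is to minimize $\Phi_{m,M}$ over $A$, where
$$m(d_0,d_T)=l^*(d_0,-d_T),\qquad M(t,w,s)=\sup_{x,v}\{\langle x,s\rangle+\langle v,w\rangle-L(t,x,v)\},$$
and $l^*$ is the convex conjugate of $l$. The growth conditions are as follows.

(C₀) *For every $w\in R^n$ there are $s\in L_n^1$ and a summable $\alpha$ with $L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,w\rangle-\alpha(t)$ for all $x,v$.*

(D₀) *For every $x\in R^n$ there are $v\in L_n^1$ and a summable $\beta$ with $L(t,x,v(t))\le\beta(t)$.*

Write $\operatorname{dom}f=\{f<+\infty\}$, $C_l=\operatorname{dom}l$ and $D_L(t)=\operatorname{dom}L(t,\cdot,\cdot)$. The convex set $C_L$ of *weakly attainable* pairs consists of the pairs $(x(0),x(T))$ for which $x\in A$ and
$$(x(t),\dot x(t))\in\operatorname{cl}D_L(t).\tag{1.1}$$
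The sets $C_m$ and $C_M$ are defined in the same way. We write ri for relative interior and aff for affine hull. The symbol "min" denotes an attained infimum, whose value may be $+\infty$.

**Theorem 1** (Rockafellar [7]). *Assume* (A)–(D).

(a) *Suppose that* (C₀) *holds and $\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset$. Then*
$$\min_A\Phi_{l,L}=-\inf_A\Phi_{m,M}>-\infty .$$
*If also $\operatorname{aff}(C_m\cup C_M)=R^{2n}$, then $\{x\in A\mid\Phi_{l,L}(x)\le\mu\}$ is weakly compact for every real $\mu$.*

(b) *Suppose that* (D₀) *holds and $\operatorname{ri}C_l\cap\operatorname{ri}C_L\ne\emptyset$. Then*
$$\inf_A\Phi_{l,L}=-\min_A\Phi_{m,M}<+\infty .$$
*If also $\operatorname{aff}(C_l\cup C_L)=R^{2n}$, then $\{p\in A\mid\Phi_{m,M}(p)\le\mu\}$ is weakly compact for every real $\mu$.*

Besides elementary integration theory, Gronwall's inequality and separation in $R^{2n}$, the proof uses the following facts.

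**(I) Integrands** [10, 14.34, 14.37, 14.50, 14.60]. Let $f(t,z)$ be measurable as in (B) and lower semicontinuous in $z$. Its conjugate in $z$ has the same properties, and $\inf_zf(t,z)$ is measurable in $t$. Let $X$ be a linear space of measurable functions which contains the bounded ones and is stable under multiplication by characteristic functions of measurable sets. Then
$$\inf_{z\in X}\int f(t,z(t))\,dt=\int\inf_z f(t,z)\,dt,$$
provided the left side is not $+\infty$.

**(II) Banach spaces** [1, IV.8, V.6], [2, Chapter I]. A bounded, uniformly integrable sequence in $L_n^1$ has a weakly convergent subsequence (Dunford–Pettis). A weakly sequentially compact set is weakly compact (Eberlein–Šmulian). A lower semicontinuous convex function is weakly lower semicontinuous, and if proper it equals its biconjugate (Fenchel–Moreau).

**(III) Finite dimensions** [5, 6.3.1, 6.6.2, 7.2, 31.1]. Convex sets with the same closure have the same relative interior, and $\operatorname{ri}(C-C')=\operatorname{ri}C-\operatorname{ri}C'$ for convex $C,C'$. A convex function which is finite at a relative interior point of its domain is proper. If $f,g$ are proper convex functions and $\operatorname{ri}\operatorname{dom}f$ meets $\operatorname{ri}\operatorname{dom}g$, then (Fenchel)
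$$\inf(f+g)=-\min_d\{f^*(-d)+g^*(d)\}.$$

By (I) and biconjugation, the pair $(m,M)$ satisfies (A) and (B), and its dual is $(l,L)$. The inequality in (C) says precisely that $M(t,w_0(t),s_0(t))\le\alpha(t)$. Thus passing to the dual interchanges (C) with (D), and likewise (C₀) with (D₀). Part (a) of Theorem 1 is therefore part (b) applied to $(m,M)$, and only (b) needs proof.

Put
$$e(x)=(x(0),x(T)),\qquad \tilde e(p)=(-p(0),p(T)),$$
so that $\Phi_{m,M}(p)=l^*(-\tilde e(p))+J_M(p)$. By (C) and (D), neither $J_L$ nor $J_M$ takes the value $-\infty$. Integration by parts and the definition of $M$ give
$$\langle e(x),\tilde e(p)\rangle=\int\big(\langle x,\dot p\rangle+\langle\dot x,p\rangle\big)\,dt\le J_L(x)+J_M(p).\tag{1.2}$$
Adding the inequality $-\langle e(x),\tilde e(p)\rangle\le l(e(x))+l^*(-\tilde e(p))$, we obtain
$$\Phi_{l,L}(x)+\Phi_{m,M}(p)\ge0\qquad(x,p\in A).\tag{1.3}$$
Finally, define the convex function $F:R^{2n}\to[-\infty,+\infty]$ by
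$$F(c)=\inf\{J_L(x)\mid x\in A,\ e(x)=c\}.$$

The estimates are proved in §2. They are used in §3 to calculate $F^*$, and in §4 to compare $\operatorname{dom}F$ with $C_L$ and finish the proof.

## 2. Condition (D₀) and estimates for dual arcs

In this section we assume (D₀) and fix an arc $\bar x$ satisfying (1.1). The value $J_L(\bar x)$ may be infinite. Set
$$N(t,w,s)=M(t,w,s)-\langle\bar x(t),s\rangle-\langle\dot{\bar x}(t),w\rangle .$$
By the definition of $M$, for all $u,v,w,s\in R^n$,
$$N(t,w,s)\ge\langle u-\bar x(t),s\rangle+\langle v-\dot{\bar x}(t),w\rangle-L(t,u,v).\tag{2.1}$$
We use this inequality twice, first with $u$ far from $\bar x(t)$ and then with $(u,v)$ close to $(\bar x(t),\dot{\bar x}(t))$.

**Proposition 1.** *There are a summable function $k\ge1+|\dot{\bar x}|$ and positive constants $a_j$, with $a_1=1$, such that for all $w,s$,*
$$N(t,w,s)\ge j|s|-a_jk(t)(1+|w|),\qquad j=1,2,\dots\tag{2.2}$$

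*Proof.* Fix $j$. Let $\xi$ range over the $2n$ points of norm $\sqrt n\,(j+\|\bar x\|)$ on the coordinate axes, and let $v_\xi,\beta_\xi$ be given by (D₀). The function
$$k_j=1+|\dot{\bar x}|+\sum_\xi\big(|v_\xi|+|\beta_\xi|\big)$$
is summable. For each $s$, one of the points $\xi$ satisfies $\langle\xi,s\rangle\ge(j+\|\bar x\|)|s|$. Taking $(u,v)=(\xi,v_\xi(t))$ in (2.1) gives
$$N(t,w,s)\ge j|s|-k_j(t)(1+|w|).$$
Now let $a_1=1$, $a_j=2^j\int k_j\,dt$ for $j\ge2$, and $k=\sum_jk_j/a_j$. Then $k$ is summable and $k_j\le a_jk$ for every $j$. ∎

Let $Q$ be the Banach space of measurable $q:[0,T]\to R^n$ with
$$\|q\|_k=\int k|q|\,dt<\infty .$$
It contains $L_n^\infty$. For $(p,q)\in A\times Q$ write $N_{p,q}(t)=N(t,p(t)+q(t),\dot p(t))$, and let $N_{p,q}^\pm\ge0$ be its positive and negative parts. The negative part is summable by (2.2). We may therefore define
$$J(p,q)=\int M(t,p+q,\dot p)\,dt=\int N_{p,q}\,dt+\langle e(\bar x),\tilde e(p)\rangle+\int\langle\dot{\bar x},q\rangle\,dt .\tag{2.3}$$
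This is a convex function from $A\times Q$ to $(-\infty,+\infty]$, and $J(p,0)=J_M(p)$.

The last two terms of (2.3) are continuous on $A\times Q$, and so is $\int k(1+|p+q|)\,dt$. Fatou's lemma, applied to $N_{p,q}+k(1+|p+q|)\ge0$ along almost everywhere convergent subsequences, shows that $J$ is lower semicontinuous. By (II), *$J$ is weakly lower semicontinuous.*

**Proposition 2.** (a) *For every $\varepsilon>0$ there is a constant $\gamma_\varepsilon$ such that*
$$\int N_{p,q}^-\,dt\le\varepsilon\|p\|+\|q\|_k+\gamma_\varepsilon\qquad\text{for all }(p,q)\in A\times Q.\tag{2.4}$$
(b) *There is a constant $K$ such that, whenever $\mu\ge0$ and $\int N_{p,q}\,dt\le\mu$,*
$$\|p\|\le K\big(1+\mu+|p(0)|+\|q\|_k\big).\tag{2.5}$$

*Proof.* (a) Let $\delta=\min\{1,\varepsilon/(T+2)\}$. The function
$$\rho(t)=\inf_{w,s}\{N(t,w,s)+\delta|w|+\delta|s|\}$$
is measurable by (I). By (1.1), for almost every $t$ there is a point $(u,v)\in D_L(t)$ within distance $\delta$ of $(\bar x(t),\dot{\bar x}(t))$. Then (2.1) gives $\rho(t)\ge-L(t,u,v)>-\infty$. We can therefore choose $r>0$ so large that the set $E=\{\rho<-r\}$ has $\int_Ek\,dt\le\delta$. The definition of $\rho$ and (2.2) with $j=1$ give, respectively,
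$$N_{p,q}^-\le r+\delta(|p|+|q|+|\dot p|)\quad\text{off }E,\qquad N_{p,q}^-\le k(1+|p|+|q|)\quad\text{on }E.$$
Integrating and using $\delta\le1\le k$, we find
$$\int N_{p,q}^-\,dt\le\delta(T+2)\|p\|+\|q\|_k+rT+\delta ,$$
which proves (2.4).

(b) Let $y(t)=|p(0)|+\int_0^t|\dot p|\,d\tau$, so that $|p|\le y$ and $y(T)=\|p\|$. By (2.2) with $j=1$,
$$\dot y\le N_{p,q}^++k(1+|q|)+ky .$$
With $\kappa=\exp\int k\,dt$, Gronwall's inequality yields
$$\|p\|\le\kappa\Big(|p(0)|+\int N_{p,q}^+\,dt+\int k\,dt+\|q\|_k\Big).$$
By (a),
$$\int N_{p,q}^+\,dt\le\mu+\varepsilon\|p\|+\|q\|_k+\gamma_\varepsilon .\tag{2.6}$$
Insert this with $\varepsilon=1/(2\kappa)$ and move $\frac12\|p\|$ to the left side. ∎

**Proposition 3.** *Let $q_i\to q$ in $Q$, and let $p_i$ be arcs such that $\tilde e(p_i)$ is bounded and $J(p_i,q_i)$ is bounded above. Then $(p_i)$ has a weakly convergent subsequence in $A$.*

*Proof.* By (2.3), the integrals $\int N_{p_i,q_i}\,dt$ are bounded above. By (2.5) and (2.6), there is a constant $b$ which bounds both $\|p_i\|$ and $\int N_{p_i,q_i}^+\,dt$. For any measurable set $E$ and any $j$, (2.2) gives
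$$\int_E|\dot p_i|\,dt\le\frac bj+\frac{a_j}{j}\int_Ek\,(1+b+|q_i|)\,dt .$$
The integrands on the right converge in $L^1$, so they are uniformly integrable. Taking first $j$ large and then $E$ of small measure shows that the $\dot p_i$ are uniformly integrable. Since $p\mapsto(p(0),\dot p)$ identifies $A$ with $R^n\times L_n^1$, the Dunford–Pettis theorem gives the conclusion. ∎

## 3. Perturbations of the dual problem with fixed endpoints

The next statement appears in [7] as a corollary of the main theorem. Here it is proved first.

**Theorem 2.** *If* (D₀) *holds and $C_L\ne\emptyset$, then for every $d\in R^{2n}$,*
$$F^*(d)=\min\{J_M(p)\mid p\in A,\ \tilde e(p)=d\}.$$

*Proof.* Choose $\bar x$ satisfying (1.1), and take $k$, $Q$, $J$ from §2. On the Banach space $R^{2n}\times Q$ consider the convex function
$$\psi(d,q)=\inf\{J(p,q)\mid p\in A,\ \tilde e(p)=d\}.$$

Suppose that $(d_i,q_i)\to(d,q)$ and $\lambda=\liminf\psi(d_i,q_i)<+\infty$. Along a subsequence there are arcs $p_i$ with $\tilde e(p_i)=d_i$ and $J(p_i,q_i)\to\lambda$. By Proposition 3, a further subsequence converges weakly to an arc $p$. Then $\tilde e(p)=d$, and the weak lower semicontinuity of $J$ gives
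$$\psi(d,q)\le J(p,q)\le\lambda .$$
Thus $\psi$ is lower semicontinuous. Taking a constant sequence shows that the infimum defining $\psi(d,q)$ is attained; this is trivial when it is $+\infty$. In particular, $\psi$ is nowhere $-\infty$. Moreover, (C) gives $J(p,q)\le\int\alpha\,dt$ when $\dot p=s_0$ and $q=w_0-p$. Hence $\psi$ is proper, and $\psi=\psi^{**}$ by (II).

We next calculate $\psi^*$. The continuous linear functionals on $R^{2n}\times Q$ have the form
$$(d,q)\mapsto\langle c,d\rangle+\int\langle v,q\rangle\,dt,\qquad c=(c_0,c_T)\in R^{2n},\quad v/k\in L_n^\infty .$$
Such a function $v$ is summable, so $x(t)=c_0+\int_0^tv\,d\tau$ defines an arc. By the identity in (1.2),
$$\begin{aligned}
\psi^*(c,v)&=\sup_{p,q}\Big\{\langle c,\tilde e(p)\rangle+\int\langle v,q\rangle\,dt-J(p,q)\Big\}\\
&=\sup_{p,q}\Big\{\langle c_T-x(T),p(T)\rangle+\int\big[\langle x,\dot p\rangle+\langle\dot x,p+q\rangle-M(t,p+q,\dot p)\big]\,dt\Big\}.
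\end{aligned}$$
As $(p,q)$ ranges over $A\times Q$, the quantities $p(T)$, $w=p+q$ and $s=\dot p$ range independently over $R^n$, $Q$ and $L_n^1$. The last integral is finite at $(w,s)=(w_0,s_0)$. By (I) with $X=Q\times L_n^1$, and because $L$ is the dual of $M$, its supremum over $(w,s)$ is $J_L(x)$. Therefore
$$\psi^*(c,v)=\begin{cases}J_L(x)&\text{if }e(x)=c,\\+\infty&\text{otherwise.}\end{cases}$$
In either case $\psi^*(c,v)\ge F(c)$. Consequently
$$\psi(d,0)=\sup_{c,v}\{\langle c,d\rangle-\psi^*(c,v)\}\le F^*(d)\le\psi(d,0),$$
where the last inequality follows from (1.2). The infimum defining $\psi(d,0)$ is attained, so the theorem follows. ∎

## 4. Attainable sets and proof of the main theorem

The hypotheses of Theorem 1 concern $C_L$, whereas Fenchel's theorem requires information about $\operatorname{dom}F$. Proposition 2 supplies the link; compare [7, §4, Corollary 4].

**Theorem 3.** *If* (D₀) *holds, then*
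$$\operatorname{dom}F\subset C_L\subset\operatorname{cl}\operatorname{dom}F .$$
*In particular, $C_L$ and $\operatorname{dom}F$ have the same relative interior and the same affine hull.*

*Proof.* An arc with $J_L(x)<+\infty$ satisfies (1.1), which gives the first inclusion. Replacing $L$ by $\max\{L,0\}$ preserves (A)–(D) and (D₀). It does not change $C_L$, and by (C) it does not change $\operatorname{dom}F$. So we may assume that $L\ge0$, and hence that $F\ge0$.

Let $\bar x$ satisfy (1.1), and apply §2 to this arc. Suppose that $\bar c=e(\bar x)$ is not in $\operatorname{cl}\operatorname{dom}F$. By separation, there is $d\in R^{2n}$ with $\langle c-\bar c,d\rangle\le-1$ for all $c\in\operatorname{dom}F$. Since $F\ge0$,
$$F^*(\lambda d)\le\lambda\langle\bar c,d\rangle-\lambda\qquad(\lambda>0).$$
Theorem 2 and (2.3) then provide arcs $p_\lambda$ with
$$\tilde e(p_\lambda)=\lambda d,\qquad\int N_{p_\lambda,0}\,dt\le-\lambda .$$
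By (2.5) with $\mu=0$, we have $\|p_\lambda\|\le K(1+\lambda|d|)$. Hence (2.4) gives, for every $\varepsilon>0$,
$$\lambda\le\int N_{p_\lambda,0}^-\,dt\le\varepsilon K(1+\lambda|d|)+\gamma_\varepsilon .$$
If $\varepsilon$ is fixed so that $\varepsilon K|d|<1$, this fails for large $\lambda$. The contradiction proves the second inclusion. ∎

**Proof of Theorem 1.** As explained in §1, it suffices to prove (b). By Theorem 3, there is a point
$$\bar c\in\operatorname{ri}C_l\cap\operatorname{ri}\operatorname{dom}F .$$
Thus
$$\inf_A\Phi_{l,L}=\inf_{c\in C_l}\{l(c)+F(c)\}<+\infty .$$
If this infimum is $-\infty$, then $\Phi_{m,M}\equiv+\infty$ by (1.3). The asserted equality then holds, and the level sets are empty.

Suppose that the infimum is finite. Then $F(\bar c)$ is finite, so $F$ is proper by (III). Fenchel's theorem gives a vector $d$ with
$$-\inf_A\Phi_{l,L}=l^*(-d)+F^*(d).$$
By Theorem 2 there is an arc $p$ with $\tilde e(p)=d$ and $J_M(p)=F^*(d)$. For this arc,
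$$\Phi_{m,M}(p)=-\inf_A\Phi_{l,L},$$
and (1.3) shows that $p$ minimizes $\Phi_{m,M}$. This proves the first assertion.

Assume now that $\operatorname{aff}(C_l\cup C_L)=R^{2n}$, and put $Z=\operatorname{dom}F-C_l$. By (III), $0\in\operatorname{ri}Z$. The linear span of $Z$ contains $\operatorname{dom}F-\bar c$ and $C_l-\bar c$, so by Theorem 3 it is all of $R^{2n}$. Hence $0\in\operatorname{int}Z$.

Let $S=\{p\in A\mid\Phi_{m,M}(p)\le\mu\}$. For $p\in S$, $c\in\operatorname{dom}F$ and $a\in C_l$, (1.2) and the definition of $l^*$ give
$$\langle c,\tilde e(p)\rangle-F(c)\ \le\ J_M(p)\ \le\ \mu+l(a)+\langle a,\tilde e(p)\rangle .\tag{4.1}$$
Thus $\langle z,\tilde e(p)\rangle$ is bounded above on $S$ for each $z=c-a\in Z$. Since $Z$ contains small positive and negative multiples of every coordinate vector, $\tilde e(S)$ is bounded. By (4.1) again, $J_M$ is bounded above on $S$.

Proposition 3 with $q_i=0$ now shows that every sequence in $S$ has a weakly convergent subsequence. Its limit lies in $S$, because $\Phi_{m,M}(p)=l^*(-\tilde e(p))+J(p,0)$ is weakly lower semicontinuous. By the Eberlein–Šmulian theorem, $S$ is weakly compact. ∎
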